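# How Flexible Can Covariate Balancing Afford to Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flexible covariate balancing (Kaul and Kim, 2025) lets the outcomes decide how imbalance is traded against divergence from uniform weights. Its guarantee is for noiseless outcomes. With noise, a confidence interval must be widened to pay for this choice. We show that the price depends drastically on the divergence, and determine its worst case over covariates and tuning rules. With $n$ treated participants, entropy balancing needs $(1+o(1))\sqrt{\log n}$ standard errors. If its penalty may vary only by a constant factor, it still needs $(1+o(1))\sqrt{\frac12\log n}$, even on independent samples with strict overlap. Both are instances of one formula, with exact leading constant, for a broad class of $f$-divergences. Empirical likelihood needs order $\sqrt n$ standard errors under unrestricted tuning. For divergences which are steeper at zero, tuning within a constant factor can make the estimate inconsistent.

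## 1 Introduction

Suppose $n$ treated participants have covariates $X_i\in[-1,1]^d$, and we wish to estimate the mean treated outcome of a population with empirical covariate mean $\widehat M$. Covariate balancing averages the outcomes using the weights

$$
W_\lambda=\operatorname*{argmin}_{W}\ \underbrace{\Big\|\sum_i W_iX_i-\widehat M\Big\|_\infty}_{I(W)}+\lambda\,\underbrace{\frac1n\sum_i f(nW_i)}_{D(W)}. \tag{1}
$$

Here $W$ ranges over probability vectors, $I$ is the imbalance, and $D$ is an $f$-divergence from the uniform vector $U$.

Traditionally, $\lambda$ is fixed before the outcomes are examined (Rubin, 2008). Kaul and Kim (2025) deliberately break with this tradition: their flexible program optimizes the regularization jointly with the weights, using the outcomes. They prove finite-sample coverage for every $f$-divergence when the outcomes are exactly linear, and leave additive noise to standard techniques. However, once the weights depend on noisy outcomes, the usual $1.96$ standard errors are no longer justified. How many are needed?

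Only one scalar is being tuned, so the cost might be expected to be tiny, as it is for a kernel bandwidth. It might also be expected to be similar for all divergences. We show that both expectations fail.

### 1.1 Our Contributions

We determine the smallest critical value which is valid for all covariates and all rules for choosing $\lambda$. Entries without $O$ or $\Theta$ below are exact up to a factor $1+o(1)$.

| Divergence | $\lambda$ within a factor $e$ | $\lambda$ unrestricted |
|---|---|---|
| $\chi^2$ (stable balancing weights) | $O(1)$ | $O(\sqrt{\log\log n})$ |
| KL (entropy balancing) | $\sqrt{\frac12\log n}$ | $\sqrt{\log n}$ |
| Squared Hellinger | $\sqrt{\frac34\log n}$ | $\sqrt{\frac32\log n}$ |
| Jensen–Shannon | $\sqrt{\log n}$ | $\sqrt{2\log n}$ |
| Reverse KL (empirical likelihood) | $\sqrt{\log n}$ | $\Theta(\sqrt n)$ |
| Reverse $\chi^2$; Kaul and Kim's CBPS divergence | $\Theta(\sqrt n)$ | $\Theta(\sqrt n)$ |

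The first row is what earlier work would suggest, and is included for comparison. The other rows are our contribution.

Section 4 treats divergences with $f(0)<\infty$. It proves a nonasymptotic upper bound which does not involve $d$, and a matching lower bound for every width of the search range. Section 5 treats $f(0)=\infty$ and identifies when tuning within a constant factor can be catastrophic. It also attains the constant-factor entry for entropy balancing with independent samples and strict overlap.

## 2 Previous Work

### 2.1 Balancing Algorithms

**Entropy balancing** (Hainmueller, 2012) uses $f(t)=t\log t-t+1$. **Stable balancing weights** (Zubizarreta, 2015) use $f(t)=(t-1)^2$. **Empirical likelihood** (Owen, 2001) uses $f(t)=t-1-\log t$. For the normalized **covariate balancing propensity score** (CBPS), Appendix A of Kaul and Kim (2025) uses, up to an additive constant,

$$
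f(t)=(n/t-1)\log(n/t-1)-n/t. \tag{2}
$$

Our statements about CBPS concern this divergence.

Entire paths of balancing weights can now be computed efficiently (Sverdrup and Hastie, 2026). Related estimators have also been tuned using outcomes (Kim and Wang, 2026; Yang et al., 2026). These works study particular tuning rules, whereas we seek validity under any rule.

### 2.2 Inference After Tuning

Protecting against every selection rule by simultaneous coverage is the approach of Berk et al. (2013). The closest work to ours is Armstrong and Kolesár (2018). For kernel estimators, they obtain asymptotic critical values which grow like the square root of the iterated logarithm of the bandwidth ratio.

Ridge regression and other ordered smoothers are likewise cheap to tune (Kneip, 1994; Bellec and Yang, 2020). Bellec and Yang cover such families using a Pythagorean inequality, and our upper bound adapts that idea. In our problem, the inequality holds in the geometry of $f$ (Csiszár, 1975), while the noise is measured in Euclidean geometry. The rates above quantify this mismatch.

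### 2.3 Regularization Paths

Paths can have exponentially many pieces (Gärtner et al., 2012; Mairal and Yu, 2012) or infinite length (Bolte and Pauwels, 2022). Neither property implies a statistical cost, because the pieces may be extremely close together.

Bolte and Pauwels use convex interpolation to prescribe a path, and Qian and Qian (2019) study which paths arise from convex penalties. Lemma 4.3 is a quantitative result of this kind, which also controls the range of $\lambda$. Theorem 5.2 follows Gärtner et al. in using a deformed cube, which we describe through the tent-map identity of Yarotsky (2017).

## 3 Preliminaries

A *design* is a choice of $d$ and of $X_1,\dots,X_n,\widehat M\in[-1,1]^d$. It is fixed except in Section 5.3. Its *path* $\{W_\lambda\}$ does not involve the outcomes. The flexible program uses the outcomes only to pick a point of this path.

**Lemma 3.1.** *Every solution of the flexible program of Kaul and Kim (2025) has weights in the closure of the path.*

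*Proof.* With the outcomes and their other variables fixed, their objective has the form $\max_{z=\pm1}\{\pi_zI(W)+\omega_z\}+\lambda D(W)$, where $\pi_z\ge0$. By the minimax theorem, its minimizer also minimizes $\bar\pi I+\lambda D$ for some convex combination $\bar\pi$ of $\pi_1$ and $\pi_{-1}$. It is therefore $W_{\lambda/\bar\pi}$, or $U=\lim_{\lambda\to\infty}W_\lambda$ if $\bar\pi=0$. ∎

Now add noise to their model: $Y_i=v_*^\top X_i+\sigma\xi_i$, with $\|v_*\|_1\le k$. The estimand is $\mu_1=v_*^\top M$, where $\|\widehat M-M\|_\infty\le\varepsilon$. Hölder's inequality gives

$$
\Big|\sum_iW_iY_i-\mu_1\Big|\le k\big(I(W)+\varepsilon\big)+\sigma\|W\|_2\,|Z(W)|,\qquad Z(W)=\frac{W^\top\xi}{\|W\|_2}. \tag{3}
$$

For $L\ge1$, a *window of width $L$* is an interval $\Lambda=[\lambda_0,e^L\lambda_0]$. The window of width $\infty$ is $(0,\infty)$.

**Task 3.2 (Critical value).** Given $\alpha\in(0,\frac12)$, find the smallest number $c_f(n,L)$ such that, for every design and every window $\Lambda$ of width $L$,

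$$
\mathbb P\Big(\sup_{\lambda\in\Lambda}|Z(W_\lambda)|>c_f(n,L)\Big)\le\alpha .
$$

Replacing $|Z(W)|$ by $c_f(n,L)$ in (3) gives a $1-\alpha$ confidence interval, however $\lambda\in\Lambda$ is chosen. By Lemma 3.1, $L=\infty$ covers the weights of the flexible program.

No smaller multiplier works for all designs and rules, even with the help of the bias allowance in (3). Indeed, take $v_*=0$ and $\varepsilon=0$. Multiplying the design and $\lambda$ by a small constant preserves the weights and makes the allowance arbitrarily small.

### 3.1 Mathematical Notation

Throughout, $f$ is strictly convex and continuously differentiable on the interior of its domain, and $f(0)=\lim_{t\to0}f(t)$. We normalize $f(1)=f'(1)=0$, which does not affect (1). We write $w=nW$ and call $w_i$ the *height* of participant $i$. The Bregman divergence of $D$ is

$$
B(W'\|W)=D(W')-D(W)-\nabla D(W)^\top(W'-W).
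$$

The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants depending only on $f$. Asymptotic statements are for $n\to\infty$ with $\alpha$ fixed.

### 3.2 Assumptions

**Assumption 3.3 (Noise).** Given the design, the $\xi_i$ are independent standard Gaussians.

The upper bounds use only sub-Gaussian tails. They therefore hold for independent, centered, possibly heteroskedastic noise with variance proxy $\sigma^2$.

**Assumption 3.4 (Order).** The function $f$ is twice continuously differentiable on $(0,\infty)$ and has *order* $a\in\mathbb R$. This means that $f''(t)\asymp t^{a-2}$ for $t\ge1$, and $f''(t)\gtrsim t^{\max(a-2,0)}$ for $t\le1$.

The $\chi^2$, KL and squared Hellinger divergences have orders $2$, $1$ and $\frac12$. Jensen–Shannon and empirical likelihood both have order $0$, but only the former has $f(0)<\infty$.

### 3.3 Naive Critical Values

A union bound handles a prespecified grid, but not continuous optimization of $\lambda$. Cauchy–Schwarz gives $|Z(W)|\le\|\xi\|_2$, so $c_f=O(\sqrt n)$ always.

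The Donsker–Varadhan inequality behind the PAC-Bayesian analysis does no better. At a fixed positive KL divergence, its bound on $W^\top\xi$ tends to $\sqrt{2D(W)}$. This is again order $\sqrt n$ standard errors when heights are bounded. A useful bound must exploit the fact that $W$ lies on the path.

## 4 Path Analysis

Our main result says that tuning costs as much as taking $N_*$ independent looks at the noise.

**Theorem 4.1.** *Suppose $f$ has order $a$ and $f(0)<\infty$. Define*

$$
q=\max\Big\{\frac{|a-2|}{2},\,1-a\Big\},\qquad Q=n^q,\qquad N_*=\sqrt{Q\min(L,Q)}.
$$

*There is a constant $C$, depending only on $f$, such that for all $n\ge3$, $L\in[1,\infty]$ and $\alpha\in(0,\frac12)$,*

$$
c_f(n,L)\le\sqrt{2\log\frac{N_*\log n}{\alpha}}+C. \tag{4}
$$

*If $a\neq2$, then $c_f(n,L)=(1+o(1))\sqrt{2\log N_*}$, uniformly in $L$.*

Thus every order other than $2$ costs a multiple of $\sqrt{\log n}$. This includes divergences which penalize large weights more heavily than $\chi^2$ does.

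### 4.1 Intuition with KL Divergence

Raise one participant's weight from $1/n$ to a little more than $n^{-1/2}$. That participant now dominates the variance of the estimate, yet the KL divergence has changed by only about $n^{-1/2}$, ignoring logarithms. A divergence budget of order one can pay for $\sqrt n$ participants to take turns in this role. Each turn gives a nearly independent value of $Z$.

A bounded window makes turns more expensive. If there are $N$ turns, each receives about $1/N$ of the budget. Lemma 4.2 shows that only a fraction $1-\lambda'/\lambda\approx1/N$ of this share can be spent on moving the weights. So $N^{-2}\gtrsim n^{-1/2}$, which leaves $n^{1/4}$ turns.

### 4.2 Proof of the Upper Bound

**Lemma 4.2.** *Let $\lambda>\lambda'$, $W=W_\lambda$, $W'=W_{\lambda'}$ and $\Delta=D(W')-D(W)$. Then $\lambda'\Delta\le\lambda\nabla D(W)^\top(W'-W)$. Equivalently,*

$$
B(W'\|W)\le(1-\lambda'/\lambda)\,\Delta. \tag{5}
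$$

*Proof.* Consider moving from $W$ toward a probability vector $V$. Optimality and the convexity of $I$ give

$$
I(V)-I(W)+\lambda\nabla D(W)^\top(V-W)\ge0.
$$

The gradient is finite: if $f'(0)=-\infty$, moving toward $U$ shows that $W$ has no zero entry. Using this inequality at both $W$ and $W'$, and then the convexity of $D$,

$$
\lambda\nabla D(W)^\top(W'-W)\ge I(W)-I(W')\ge\lambda'\nabla D(W')^\top(W'-W)\ge\lambda'\Delta .
$$

The left side equals $\lambda(\Delta-B(W'\|W))$. ∎

Since $\sqrt n\le\|w\|_2\le n$, we can divide $\{W_\lambda:\lambda\in\Lambda\}$ into $O(\log n)$ *shells* of the form $H/2<\|w\|_2\le H$, with $\sqrt n\le H\le2n$. Fix a shell and $\epsilon\in(0,1]$.

**The cost of a move.** Let $p=\max(2,2a-2)$. We claim that two points of the shell with $\|w'-w\|_2\ge\epsilon H$ satisfy

$$
B(W'\|W)\gtrsim\epsilon^p\beta,\qquad \beta=\begin{cases}H^a/n,&a\le2,\\ (H^2/n)^{a-1},&a>2.\end{cases} \tag{6}
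$$

Start from $nB(W'\|W)=\sum_i\int_{w_i}^{w_i'}(w_i'-t)f''(t)\,dt$. If $a\le2$, then $f''\gtrsim H^{a-2}$ on $(0,H]$, which gives (6).

If $a>2$, restricting each integral to the middle third of its range gives $nB\gtrsim\|w'-w\|_a^a$. Hölder's inequality and $\|w'-w\|_1\le2n$ then give (6), because

$$
\|w'-w\|_a^a\ge\frac{\|w'-w\|_2^{2a-2}}{\|w'-w\|_1^{a-2}}\ge\frac{(\epsilon H)^{2a-2}}{(2n)^{a-2}} .
$$

**The number of moves.** Let $A$ be the oscillation of $D$ on the shell. Take $m+1$ points of the shell whose height vectors are pairwise $\epsilon H$-separated, and order them by decreasing $\lambda$. Let $\Delta_j$ and $\ell_j$ be the successive increments of $D$ and $\log(1/\lambda)$. They are nonnegative, and sum to at most $A$ and $L$ respectively.

By (5) and (6), $\epsilon^p\beta\lesssim\min(1,\ell_j)\Delta_j$. We may sum these inequalities directly, or take square roots and apply Cauchy–Schwarz. This yields

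$$
m\lesssim\epsilon^{-p}\min\big\{A/\beta,\ \sqrt{LA/\beta}\big\}. \tag{7}
$$

So far, we have not used $f(0)<\infty$.

**The budget.** We now show $A/\beta\lesssim Q$. The bounds on $f$ below follow from $f(0)<\infty$ and two integrations of Assumption 3.4.

- If $a\le0$, then $f(t)\lesssim1+t$. So $A\lesssim1$ and $A/\beta\lesssim nH^{-a}\lesssim n^{1-a}$.
- If $0<a\le2$, then $f(t)\lesssim1+t^{1+a/2}$. By Jensen's inequality, $\sum_iW_iw_i^{a/2}\le(H^2/n)^{a/2}$. So $A\lesssim(H^2/n)^{a/2}$ and $A/\beta\lesssim n^{1-a/2}$.
- If $a>2$, then $f(t)\lesssim1+t^a$ and $\sum_iw_i^a\le H^a$. So $A\lesssim H^a/n$ and $A/\beta\lesssim(n/H)^{a-2}\le n^{a/2-1}$.

Thus $m\lesssim\epsilon^{-p}N_*$. A maximal separated set is a net, and within a shell the map $w\mapsto w/\|w\|_2$ is $4/H$-Lipschitz. The unit vectors $W_\lambda/\|W_\lambda\|_2$ therefore have $\epsilon$-nets of size $\lesssim\epsilon^{-p}N_*\log n$. The standard chaining bound in Appendix A gives (4). ∎

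**Two benign cases.** If $a=2$, then (5) gives $\|w'-w\|_2^2\lesssim(1-\lambda'/\lambda)\|w'\|_2^2$. A window then meets only $O(L)$ shells, so $c_f(n,1)=O(1)$.

For KL, suppose we select only among points of the path whose heights are at most $\bar w\ge2$. There are $O(\log\bar w)$ shells. On each, we may take $\beta=H^2/(n\bar w)$, and $A\le H^2/n$. So (4) holds with $Q$ replaced by $\bar w$ and $\log n$ by $\log\bar w$. Bounding the heights removes all dependence on $n$.

### 4.3 Proof of the Lower Bound

First observe that any maximum $F=\max_{s\le d}\phi_s$ of affine functions can serve as the imbalance. Take $\widehat M=0$ and $X_{is}=\eta(\phi_s(e_i)+C)$, with $C$ large and $\eta$ small enough that $X_{is}\in[0,1]$. Then $I=\eta(F+C)$, so

$$
\operatorname{argmin}\,(F+\lambda D)=W_{\eta\lambda}. \tag{8}
$$

The next lemma is a converse to Lemma 4.2. Let $\psi(x)=e^{-x}-1+x$, and note that $\psi(x)\ge\frac13\min(x^2,|x|)$.

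**Lemma 4.3.** *Let $V_1,\dots,V_N$ be positive probability vectors, and write $D_s=D(V_s)$. Suppose that for some $\kappa>0$,*

$$
B(V_t\|V_s)\le\psi\big(\kappa(D_t-D_s)\big)/\kappa\quad\text{for all }s\ne t. \tag{9}
$$

*Then some design with $d=N$ has $V_s=W_{\lambda_s}$ for every $s$, where $\lambda_s\propto e^{-\kappa D_s}$.*

*Proof.* Define

$$
\phi_s(W)=e^{-\kappa D_s}\big(1/\kappa-\nabla D(V_s)^\top(W-V_s)\big).
$$

Since $\nabla D(V_s)^\top(V_t-V_s)=D_t-D_s-B(V_t\|V_s)$, condition (9) says exactly that $\phi_s(V_t)\le\phi_t(V_t)$. So $F=\max_s\phi_s$ dominates $\phi_t$ and equals it at $V_t$. The convex function $\phi_t+e^{-\kappa D_t}D$ has zero gradient at $V_t$. Hence $V_t$ minimizes $F+e^{-\kappa D_t}D$, and (8) applies. ∎

We will use this lemma to put many nearly orthogonal vectors on one path. Two standard facts are needed.

**Gaussian comparison.** Suppose $N$ unit vectors have pairwise inner products at most $\rho\in[0,1]$. By Slepian's (1962) inequality, their largest inner product with $\xi$ stochastically dominates $\sqrt\rho\,G_0+\sqrt{1-\rho}\max_{s\le N}G_s$, where the $G_s$ are independent standard Gaussians. If $N\to\infty$ and $\rho\to0$, this is

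$$
(1+o_P(1))\sqrt{2\log N}. \tag{10}
$$

**Patterns.** For integers $r,b\ge2$ and $N\le e^r$, there are $N$ words in $\{1,\dots,b\}^r$ which pairwise agree in at most $3r/\log b$ places. Indeed, two random words violate this with probability at most $2^re^{-3r}$, and a union bound applies.

Turn word $s$ into a *pattern* $y_s\in\mathbb R^{rb}$ with $r$ blocks of length $b$. In each block, the entry named by the word is $1$ and the others are $1/b$. The patterns are permutations of one another, and

$$
\|y_s\|_1\le2r,\qquad\|y_s\|_2^2\ge r,\qquad y_s^\top y_t\le6r/\log b\quad(s\ne t). \tag{11}
$$

Changing heights from $Hy_s$ to $Hy_t$ swaps at most $r$ pairs of entries. It leaves $D$ unchanged, and contributes to $nB$ at most

$$
r\,(H-H/b)\big(f'(H)-f'(H/b)\big). \tag{12}
$$

**The weights.** Let $a\ne2$. Since $c_f$ is monotone in $L$, we may assume $L\le Q$. Set $r=b=\lceil q\log n\rceil$ and $N=\lfloor\sqrt{QL}/r^{C_0+1}\rfloor$, where $C_0$ is a constant specified below. The vector $V_s$ has three parts.

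- The *dial* consists of $g$ copies of the heights $Hy_s$. It will dominate the variance.
- The *clock* consists of $g'$ participants at height $H'(1+x_s)$ and $g'$ at height $H'(1-x_s)$. Here $x_s=\frac14+\epsilon_0s/N$, for a small constant $\epsilon_0\le\frac14$. The clock makes $D$ increase.
- The remaining participants share the remaining mass equally. Their height does not depend on $s$.

| Order | $g$ | $H$ | $g'$ | $H'$ |
|---|---|---|---|---|
| $a\le0$ | $1$ | $n/(4r)$ | $\lfloor n/8\rfloor$ | $1$ |
| $0<a<2$ | $1$ | $\sqrt n$ | $\lfloor n/8\rfloor$ | $1$ |
| $a>2$ | $\lfloor n/(4r^2)\rfloor$ | $r$ | $1$ | $\sqrt n$ |

For large $n$, the dial and clock together use at most $n/2$ participants and total height at most $3n/4$. The remaining height therefore lies in $[\frac14,2]$.

The squared heights outside the dial sum to $O(n)$, while $gH^2\gtrsim n$. By (11), the normalized vectors $V_s/\|V_s\|_2$ have pairwise inner products $O(1/\log r)$.

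**Verifying (9).** Put $S=g'(H')^a/n$. The clock contributes

$$
\varphi(x)=\frac{g'}{n}\big[f(H'(1+x))+f(H'(1-x))\big]
$$

to $D$. We have $\varphi'(0)=0$ and $\varphi''\asymp S$ on $[0,\frac12]$, so $\varphi'\asymp S$ on $[\frac14,\frac12]$. Let $\delta=|x_t-x_s|\in[\epsilon_0/N,\epsilon_0]$. Then $|D_t-D_s|\asymp S\delta$, and the clock contributes $\lesssim S\delta^2$ to $B(V_t\|V_s)$.

Since $H/b\ge1$, (12) bounds the contribution of the dial by a constant times $r^{1+|a-2|}gH^a/n$. In each row of the table, this is at most $Sr^{C_0}/Q$ for a suitable $C_0=C_0(a)$ and large $n$.

Take $\kappa=L/(D_N-D_1)\gtrsim L/(S\epsilon_0)$, so that the $\lambda_s$ span a window of width $L$. With a constant independent of $\epsilon_0$,

$$
\psi\big(\kappa(D_t-D_s)\big)/\kappa\gtrsim S\min\{L\delta^2/\epsilon_0,\ \delta\}.
$$

The minimum is at least $\delta^2/\epsilon_0$. So for small enough $\epsilon_0$, the left side is at least twice the contribution of the clock. The minimum is also at least

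$$
\epsilon_0\min\{L/N^2,1/N\}\ge\epsilon_0r^{C_0+1}/Q.
$$

So for large $n$, the left side is at least twice the contribution of the dial. This proves (9).

Finally, $\log N=(1+o(1))\log N_*$. Lemma 4.3 and (10) give the lower bound, which matches (4). ∎

## 5 Extensions of Main Analysis

### 5.1 Empirical Likelihood

When $f(0)=\infty$, sending weights toward zero supplies an unlimited divergence budget. For empirical likelihood, the budget grows linearly with the width of the window.

**Theorem 5.1.** *For empirical likelihood, if $\log L=o(n)$, then*

$$
c_f(n,L)=(1+o(1))\sqrt{2\log(L\sqrt n)}.
$$

*Moreover, $c_f(n,\infty)=\Theta(\sqrt n)$. For any $f$ satisfying Assumption 3.4 with $t|f'(t)|$ bounded on $(0,1]$, we have $c_f(n,L)\lesssim\sqrt{\log(nL/\alpha)}$.*

The proof is in Appendix B. The count $L\sqrt n$ is also the classical bound on the number of steps needed to follow a logarithmic-barrier path (Nesterov and Nemirovskii, 1994). The theorem shows that, on the logarithmic scale, all these steps can be independent looks.

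### 5.2 Steep Divergences

If $f$ is steeper than the logarithm at zero, a bounded window gives no protection.

**Theorem 5.2.** *Suppose $t|f'(t)|$ is unbounded as $t\to0$. The function $f$ may depend on $n$, and need not have an order. For every $n\ge4$, there are a design with $d\le3n$ and a window $\Lambda$ of width $1$ such that, with probability $1-O(1/n)$, some $\lambda\in\Lambda$ satisfies*

$$
W_\lambda^\top\xi\ge1/20\qquad\text{and}\qquad\|W_\lambda\|_\infty\le2/n.
$$

*The implied constant is absolute. Consequently, $c_f(n,L)=\Theta(\sqrt n)$ for every $L\geq 1$.*

This applies to (2) and to the reverse $\chi^2$ divergence $f(t)=(t-1)^2/t$. When $v_*=0$, the selected estimate has error at least $\sigma/20$, although its nominal standard error is at most $\sigma\sqrt{2/n}$. No selected weight is large, so a check for large weights would not reveal the problem. The proof is in Appendix C.

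Theorems 5.1 and 5.2 give a dichotomy for divergences satisfying Assumption 3.4. If $t|f'(t)|$ is bounded near zero, then $c_f(n,1)=O(\sqrt{\log n})$. Otherwise, $c_f(n,1)=\Theta(\sqrt n)$.

### 5.3 Random Samples with Overlap

The preceding designs were deterministic, and had no overlap requirement. For entropy balancing in a bounded window, the full cost also arises under the usual sampling assumptions.

**Theorem 5.3.** *For each large $n$, there are a distribution of covariates and treatment, and a deterministic window $\Lambda$ of width $1$, with the following properties. There are at most $n^{1/4}$ covariates, and the propensity score lies in $[\frac13,\frac34]$. If $2n$ participants are drawn independently and $\widehat M$ is their covariate mean, then entropy balancing of the treated group satisfies*

$$
\sup_{\lambda\in\Lambda}|Z(W_\lambda)|=(1+o_P(1))\sqrt{\tfrac12\log n}.
$$

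The covariates are combinations of two common binary traits and some rare indicators; see Appendix D. If the outcomes are pure noise, tuning within $\Lambda$ can make a test with any fixed critical value reject with probability tending to one. On the same data, stable balancing weights admit a constant critical value in every window of width $1$.

## 6 Conclusion

The choice of divergence determines how safely the outcomes can be used to tune a balancing program. When $f(0)$ is finite, the growth of $f$ at infinity fixes the leading constant of the critical value. When $f$ is steeper than logarithmic at zero, tuning one scalar can cost as much, up to a constant, as choosing all the weights freely.

Our lower bounds concern the worst design and tuning rule. We do not claim that the rule of Kaul and Kim attains them. For a given dataset, the path is outcome-free, so its own critical value can be simulated and may be much smaller. The $\sqrt n$ constructions are also extreme: Theorem 5.2 uses very small penalties, and the one for empirical likelihood uses exponentially many covariates. We do not know whether polynomially many covariates suffice in the latter case.

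## A Chaining Bound

**Lemma A.1.** *Suppose a set $\Gamma$ of unit vectors contains $\epsilon$-nets of size at most $N\epsilon^{-p}$ for all $\epsilon\in(0,1]$, where $N\ge1$. Then, with probability at least $1-\alpha$,*

$$
\sup_{\gamma\in\Gamma}|\gamma^\top\xi|\le\sqrt{2\log(N/\alpha)}+C_p.
$$

*Proof.* Let $u=\sqrt{2\log(N/\alpha)}>1$. For $j\ge0$, take a net at scale $2^{-j}/u$. Link each point of net $j\ge1$ to a nearest point of net $j-1$, and link the points of net $0$ to the origin.

Put $u_j=u+C(j+1)$. The probability that some link $v$ at some level $j$ has $|v^\top\xi|>u_j\|v\|_2$ is at most

$$
\sum_{j\ge0}2N(2^ju)^pe^{-u_j^2/2}\le2\alpha\sum_{j\ge0}(2^ju)^pe^{-C(j+1)u}\le\alpha,
$$

for $C$ large in terms of $p$. Otherwise, summing along links bounds the supremum by $u_0+\sum_{j\ge1}2^{1-j}u_j/u\le u+C_p$. ∎

Multiplying $N$ by a constant changes the bound only by an additive constant.

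## B Proof for Empirical Likelihood

**Upper bounds.** Suppose $t|f'(t)|\le K$ on $(0,1]$. Separating heights below and above $1$ gives

$$
\nabla D(W)^\top(W'-W)=\frac1n\sum_if'(w_i)(w_i'-w_i)\le K+f'(n).
$$

Split the window into $\lceil L\rceil$ pieces, each with ratio at most $e$. By Lemma 4.2, the oscillation of $D$ over the window is at most $e\lceil L\rceil(K+f'(n))$.

Thus $A/\beta\lesssim Ln^{C}$ in (7), for a constant $C=C(a)$. Lemma A.1 gives the last claim of Theorem 5.1. For empirical likelihood, $A\lesssim L$ and $\beta=1/n$. So (7) gives $m\lesssim\epsilon^{-2}L\sqrt n$, and (4) holds with $N_*=L\sqrt n$.

**Lower bound.** Let $\ell=\log(L\sqrt n)=o(n)$, and set

$$
r=\lceil\ell\rceil,\qquad b=\big\lceil\min\{\ell,\sqrt{n/\ell}\}\big\rceil,\qquad\delta=4\sqrt{rb/n},\qquad N=\lfloor L/(3\delta)\rfloor .
$$

Then $b\to\infty$, $\delta\to0$, $N\le e^r$ and $\log N=(1+o(1))\ell$.

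Let $V_s$ be proportional to the pattern $y_s$ on $rb$ participants, and to $\eta e^{-s\delta}$ on all the others. Put $\theta=1-rb/n$ and $x=(t-s)\delta$. For this divergence,

$$
B(V_t\|V_s)=\frac1n\sum_i\psi\big(\log(V_{s,i}/V_{t,i})\big).
$$

Let $\eta\to0$ with $n$ fixed. The normalizing constants have a common limit, so $D_t-D_s\to\theta x$. By (12), the limit of $B(V_t\|V_s)$ is at most $\theta\psi(x)+rb/n$.

With $\kappa=2/\theta$, the right side of (9) tends to

$$
\frac\theta2\psi(2x)=\theta\psi(x)+\frac\theta2(1-e^{-x})^2.
$$

Since $|x|\ge\delta$, the last term is at least $(8-o(1))rb/n$. Hence (9) holds for large $n$ and small enough $\eta$. The width of the resulting window tends to $2(N-1)\delta<L$. By (11), the normalized $V_s$ have pairwise inner products $O(1/\log b)$. Lemma 4.3 and (10) give $c_f(n,L)\ge(1-o(1))\sqrt{2\ell}$.

**Unrestricted tuning.** Suppose $c_f(n,\infty)^2=o(n)$ along a subsequence. Choosing $\log L=c_f(n,\infty)^2$ in the bound just proved would give $c_f(n,L)>c_f(n,\infty)$, which is impossible. The matching $O(\sqrt n)$ bound is in Section 3.3. ∎

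## C Proof for Steep Divergences

**A deformed cube.** Let $m=\lfloor n/2\rfloor-1$ and $T(y)=\min(2y,2-2y)$. Define the polytope and linear function

$$
P=\{y\in\mathbb R^{m+1}:0\le y_0\le1,\ \ 0\le y_i\le T(y_{i-1})\text{ for }1\le i\le m\},
$$

$$
G(y)=y_0-\sum_{i=1}^m4^{-i}y_i .
$$

Call $y\in P$ an *orbit* if $y_i=T(y_{i-1})$ for every $i$ and $y_m\in\{0,1\}$. There are finitely many orbits. On $P$,

$$
4y_{i-1}(1-y_{i-1})=1-(1-T(y_{i-1}))^2\ge y_i+y_i(1-y_i),
$$

with equality exactly when $y_i=T(y_{i-1})$. Iterating gives $G(y)\ge y_0^2$, with equality exactly at the orbits. Therefore each orbit $y^*$ is the unique minimizer over $P$ of the linear function $G(y)-2y_0^*y_0$.

**The clock.** Let $t_j\in(0,1)$ solve $f'(t_j)=-(3/2)^j$, so that $t_j\downarrow0$. Put $A_j=(t_j-t_{j+1})(3/2)^j$. If the $A_j$ were bounded, summing would give $t_j=O((2/3)^j)$, and $t|f'(t)|$ would be bounded near zero. So $A_j\to\infty$ along a subsequence. Limits in $j$ below are along this subsequence, with $n$ fixed.

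Define an injective affine map $y\mapsto W(y)$ as follows. One participant has height $t_{j+1}+(t_j-t_{j+1})y_0$. For each $1\le i\le m$, a pair of participants has heights $1\pm(y_i-\frac12)$. The remaining one or two participants share the remaining mass equally, at a height in $[1,2]$.

Let $\widetilde D(y)=D(W(y))$. Uniformly on $P$,

$$
A_j\le-n\,\partial_0\widetilde D(y)\le\tfrac32A_j+f'(2),
$$

while the other partial derivatives are bounded independently of $j$.

**Every orbit is on the path.** For an orbit $y^*$, set $\lambda^*=(4+2y_0^*)/|\partial_0\widetilde D(y^*)|$. As $j\to\infty$, the gradient at $y^*$ of the convex function

$$
G(y)+4y_0+\lambda^*\widetilde D(y) \tag{13}
$$

tends to the gradient of $G(y)-2y_0^*y_0$. The unique minimizer of a linear function over a polytope is unchanged by small perturbations of that function. Hence, for large $j$, every orbit minimizes its own objective (13) over $P$. The ratio of any two values $\lambda^*$ is at most $\frac94+o(1)<e$. Fix such a $j$.

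Within the simplex, $W(P)$ is described by $3m+2$ affine inequalities and at most $m+1$ equalities. Write these as at most $5m+4$ inequalities $h_l(W)\le0$, and regard $y$ as an affine function of $W$. Since the constraints are affine, Lagrange multipliers exist at each $W(y^*)$. Choose $K$ larger than the sum of these multipliers for every orbit, and put

$$
F=G+4y_0+K\max\{0,\max_lh_l\}.
$$

Then $F+\lambda^*D$ dominates the Lagrangian and equals it at its minimizer $W(y^*)$. So $W(y^*)$ minimizes $F+\lambda^*D$ over the simplex. The function $F$ is a maximum of at most $5m+5\le3n$ affine functions, and (8) supplies the design.

**Selecting an orbit.** Let $\zeta_i\sim N(0,2)$ be the noise of the first member of pair $i$ minus that of the second. Set $y_m=0$, then

$$
y_i=\tfrac12+\tfrac12\operatorname{sign}(\zeta_i)(1-y_{i+1})\qquad(i=m-1,\dots,1),
$$

and finally $y_0=y_1/2$. This is an orbit. For $1\le i\le m-2$,

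$$
(y_i-\tfrac12)\zeta_i\ge\tfrac14|\zeta_i|\,\mathbf 1\{\zeta_{i+1}<0\}.
$$

The right sides have mean $1/(4\sqrt\pi)$, and their sum has variance $O(n)$.

The rest of $nW(y)^\top\xi$ consists of the unweighted sum of the paired noises and a bounded number of terms, each at most $2|\xi_i|$ in magnitude. Since $1/(8\sqrt\pi)>1/20$, Chebyshev's inequality gives $W(y)^\top\xi\ge1/20$ with probability $1-O(1/n)$. All heights are at most $2$, so $Z(W(y))\ge\sqrt{n/2}/20$. ∎

## D Proof for Random Samples

The upper bound follows from (4), conditionally on the design, by letting $\alpha\to0$ slowly. We prove the lower bound.

**Two common traits.** Each participant is treated with probability $\frac12$. Given treatment status, $x\in\{-1,1\}^2$ has independent coordinates, with mean $(0,0)$ for the treated and $(\frac12,\frac14)$ for controls. The population mean is $\bar x=(\frac14,\frac18)$. The propensity score is

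$$
\big[1+(1+x_1/2)(1+x_2/4)\big]^{-1}\in\big[\tfrac8{23},\tfrac8{11}\big].
$$

Tilting the treated distribution by $e^{\theta^\top x}$ gives mean $\tanh\theta$, coordinatewise. For $\rho>0$, let $\theta(\rho)\in(0,\infty)^2$ solve

$$
\bar x-\tanh\theta=\rho\,\theta.
$$

This curve is continuous. Its direction tends to that of $\bar x$ as $\rho\to\infty$, and to the different direction of $\operatorname{artanh}\bar x$ as $\rho\to0$. So there is a compact interval of $\rho$ on which the direction is nonconstant and $\|\theta\|_2$ varies by less than a factor $e$.

Choose $N=\lfloor n^{1/4}/\log^2n\rfloor$ points $\theta_s$ on this arc whose directions $u_s=\theta_s/\|\theta_s\|_2$ differ pairwise by angles $\gtrsim1/N$. The vector $\bar x-\tanh\theta_t$ has direction $u_t$ and length $\gtrsim1$, and all the angles are acute. Hence, for $s\ne t$,

$$
u_t^\top(\bar x-\tanh\theta_t)-\big|u_s^\top(\bar x-\tanh\theta_t)\big|\gtrsim N^{-2}\ge\frac{\log^4n}{\sqrt n}. \tag{14}
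$$

**Rare indicators.** Give each participant an independent label $J\in\{0,\dots,N\}$, with $\mathbb P(J=s)=(\log^2n)/n$ for $s\ge1$. Define $N$ covariates by

$$
X_{is}=u_s^\top x_i+\frac{\log n}{2\|\theta_s\|_2}\mathbf 1\{J_i=s\}.
$$

These are functions of $(x,J)$, so the propensity bounds are preserved. Dividing all covariates and penalties by a multiple of $\log n$ puts the covariates in $[-1,1]$ without changing the weights. We omit this rescaling.

By Chernoff bounds, the following hold with probability tending to one. The number treated is $(1+o(1))n$. Every label $s\ge1$ has $\asymp\log^2n$ carriers, both among the treated and overall. The frequencies of the four values of $x$, both among the treated and overall, are within $(\log n)/\sqrt n$ of their probabilities. Condition on such a sample.

**Points of the path.** Set $\lambda_t=1/\|\theta_t\|_2$. These values lie in a deterministic window of width $1$. On the treated group, define

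$$
V_{t,i}\propto e^{X_{it}/\lambda_t}=e^{\theta_t^\top x_i}\,n^{\mathbf 1\{J_i=t\}/2}.
$$

Carriers of label $t$ have weight $\asymp n^{-1/2}$, and everyone else has weight $\asymp1/n$. Each nonzero label therefore has total weight $O(\log^2n/\sqrt n)$. Uniformly in $s$ and $t$,

$$
\widehat M_s-\sum_iV_{t,i}X_{is}=u_s^\top(\bar x-\tanh\theta_t)+O\Big(\frac{\log^3n}{\sqrt n}\Big).
$$

By (14), the affine function $\phi_t(W)=\widehat M_t-\sum_iW_iX_{it}$ equals $I$ at $V_t$, and it never exceeds $I$. By the Gibbs variational principle, $V_t$ minimizes $\phi_t+\lambda_tD$. Therefore $V_t=W_{\lambda_t}$.

Finally, $\|V_t\|_2^2\asymp(\log^2n)/n$, while $V_s^\top V_t=O(1/n)$ for $s\ne t$. The normalized inner products tend to zero. So (10) gives

$$
\max_tZ(V_t)\ge(1-o_P(1))\sqrt{2\log N}=(1-o_P(1))\sqrt{\tfrac12\log n}.\qquad∎
$$
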